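\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Sz}{\mathrm{Sz}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{The size of bootstrap threshold tests after order selection: a Gaussian dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The residual bootstrap of the supremum Lagrange multiplier test for threshold autoregression is known to be valid when the autoregressive order is given. Gaussian simulations suggest that the order can be estimated at no cost, and we determine how far this is true. Let the innovations be iid with a bounded density and a finite fourth moment. Let AIC, BIC or the Hannan--Quinn criterion select the order between the delay and a maximum $K_n$, where $K_n\to\infty$ and $K_n=o(\sqrt n)$. At every fixed stationary autoregression of finite order, the rejection probability is asymptotically at most the nominal level $\alpha$. Nevertheless, the asymptotic size, taken uniformly over compact sets of such autoregressions, is $\alpha$ for Gaussian innovations and one for every other innovation law in this class. For AIC with a large fixed maximum $K$ and non-Gaussian innovations, the size is $1-e^{-\Theta(K)}$. The counterexamples are seasonal autoregressions with one weak distant term, which the criterion discards and the test mistakes for a threshold effect.
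\end{abstract}

\section{Introduction}\label{sec:intro}

A threshold autoregressive (TAR) model is usually fitted only after a linear autoregression has been rejected against it, see \citet{Tong90}. The threshold is unidentified under linearity, so the test statistic is maximised over its possible values. \citet{Chan90} derived the resulting null distribution, and \citet{Hansen96} showed how to simulate it.

\citet{GGR22,GGR24} established the validity of the recursive residual bootstrap for the supremum Lagrange multiplier (supLM) statistic. Their theory concerns a fixed process of known order. They also report, from simulations, that the size of the test is unaffected when the order is chosen by AIC. The experiments in Section~4.3 of \citet{GGR22} use Gaussian innovations. Since the order is rarely known in practice, it matters whether this finding can be made a theorem.

Earlier work on the choice of lag length in threshold testing includes \citet{Pit06}, who studied the loss of power when the truth is a TAR model. For inference on regression coefficients, it is well known that pointwise limits after model selection can mislead, see \citet{LP05}, \citet{KL06} and \citet{KG09}. From this literature we borrow the use of drifting coefficients, and from \citet{Shibata76} the description of AIC through a random walk. These results do not settle the present problem, for two reasons. First, an omitted lag matters only if it is correlated with the threshold regressors after the included lags are removed. Such correlations are dictated by the innovation law and cannot be chosen freely. Second, AIC omits only small effects, and these have to compete with a critical value that grows with the selected order.

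We work with iid innovations having a bounded density and a finite fourth moment, and with candidate orders no smaller than the delay. When the maximal order grows as $o(\sqrt n)$, we prove the following dichotomy for AIC, BIC and the Hannan--Quinn criterion. With Gaussian innovations, the rejection probability tends to the nominal level uniformly on compact sets of stationary autoregressions. With any other law, however close to Gaussian, the asymptotic size over such sets is one. For AIC with a large fixed maximal order $K$, we bound the gap between the size and one from both sides by exponentials in $K$. The failure is invisible to pointwise asymptotics: at each fixed null process the test is asymptotically exact or conservative. To our knowledge, neither half of the dichotomy was known.

The explanation is time irreversibility. An omitted lag enters the fitted model through its backward prediction error. In a Gaussian process this error is independent of the included lags. Otherwise it is only uncorrelated with them, and a threshold function of these lags may detect it. \citet{Weiss75} characterised Gaussian autoregressions by reversibility, and \citet{CF96} did so by the linearity of backward prediction. We need a variant of the latter result which uses only a distant lag and only thresholds between two given quantiles.

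Section~\ref{sec:pre} defines the statistic and the selection rule. Section~\ref{sec:boot} describes the bootstrap and develops its limit theory for drifting parameters. The main results are in Section~\ref{sec:size}, and Section~\ref{sec:ex} gives an example with two candidate orders. Proofs are in Section~\ref{sec:proof}, and auxiliary results are in the Appendix.

\subsection{Notation}

The symbol $\Rightarrow$ denotes weak convergence, in the uniform norm for processes. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $I(\cdot)$ for an indicator, and $|J|$ for the length of an interval $J$. A chi-squared variable with $D$ degrees of freedom and noncentrality $\nu$ is written $\chi^2_D(\nu)$. Matrix inequalities are in the positive semidefinite order. Constants $C$ may change from line to line, and $\eta_n=(\log n)^2/n$.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal S_k$ be the set of $\bphi\in\mathbb R^k$ for which $A(z)=1-\sum_{i=1}^k\phi_iz^i$ has no zero in $|z|\le1$. We call such a polynomial \emph{stable}, and we embed $\mathcal S_k$ in $\mathcal S_{k+1}$ by appending a zero. Under the null hypothesis, $\{X_t\}$ is the stationary solution of
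\begin{equation}\label{eq:AR}
X_t=\phi_0+\sum_{i=1}^k\phi_iX_{t-i}+\eps_t,\qquad \bphi\in\mathcal S_k .
\end{equation}

\begin{assumption}\label{ass:F}
The $\eps_t$ are iid with law $F$, which has mean zero, variance $\sigma^2$, a finite fourth moment and a bounded density $f$.
\end{assumption}

Fix a delay $d\ge1$, a level $\alpha\in(0,1)$ and trimming levels $0<\pi_1<\pi_2<1$. We observe $X_{1-K_n},\dots,X_n$, and all regressions use $t=1,\dots,n$. For $d\le p\le K_n$, let $\RSS_p$ be the residual sum of squares from regressing $X_t$ on $1,X_{t-1},\dots,X_{t-p}$. Let $\RSS_p(r)$ be the same quantity after adding the products of these regressors with $I(X_{t-d}\le r)$. The supLM statistic of order $p$ is
\begin{equation}\label{eq:T}
T_n(p)=\sup_{r\in\cR_n}\frac{\RSS_p-\RSS_p(r)}{\RSS_p/(n-p-1)},\qquad
\cR_n=\{r:\pi_1\le G_n(r)\le\pi_2\},
\end{equation}
where $G_n$ is the empirical distribution function of the $X_{t-d}$. The selected order $\hat p$ is the smallest minimiser of
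\begin{equation}\label{eq:IC}
n\log\RSS_p+c_np,\qquad d\le p\le K_n .
\end{equation}
The restriction $p\ge d$ keeps the threshold variable among the regressors.

\begin{assumption}\label{ass:IC}
Either $c_n\equiv2$, or $c_n\to\infty$ with $c_n=O(\log n)$. Either $K_n\equiv K>d$, or $K_n\to\infty$ with $K_n=o(\sqrt n)$.
\end{assumption}

The first penalty is AIC. The second covers BIC and the Hannan--Quinn criterion. Both assumptions are in force throughout.

\section{The bootstrap}\label{sec:boot}

For a given $p$, run the fitted AR$(p)$ recursion from the observed initial values, with innovations drawn with replacement from its residuals. These have mean zero because an intercept is fitted. Let $T_n^*(p)$ be the statistic (\ref{eq:T}) of the generated series, and let $\hat t_n(p)$ be its $(1-\alpha)$-quantile given the data. This is the bootstrap of \citet{GGR22} without Monte Carlo error. The test has rejection probability
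\[
\rho_n(\bphi)=P_{\bphi}\{T_n(\hat p)>\hat t_n(\hat p)\}.
\]
It is invariant to the location and scale of the data, so we take $\phi_0=0$ and $\sigma=1$. Its \emph{asymptotic size} is
\begin{equation}\label{eq:size}
\Sz(F)=\sup_{\Theta}\ \limsup_{n\to\infty}\ \sup_{\bphi\in\Theta}\rho_n(\bphi).
\end{equation}
Here $\Theta$ ranges over the compact subsets of $\mathcal S_K$ if $K_n\equiv K$, and over the compact subsets of $\mathcal S_1,\mathcal S_2,\dots$ if $K_n\to\infty$. As $n$ grows, the innovation law stays fixed, the true order stays bounded and the roots stay away from the unit circle.

\subsection{Asymptotic theory with drifting parameters}

Until Proposition~\ref{prop:tight}, the maximal order $K$ is fixed. The following definition lets us treat the data and the bootstrap sample together.

\begin{definition}\label{def:adm}
An array $X_t=\sum_{i=1}^K\phi_{n,i}X_{t-i}+\eps_t$, $t=1,\dots,n$, is \emph{admissible} with limit $(\bphi,F)$ if:
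\begin{enumerate}
\item[(A1)] $\bphi_n\to\bphi\in\mathcal S_K$, and the initial values have bounded fourth moments;
\item[(A2)] the $\eps_t$ are iid, independent of the initial values, and their law $F_n\Rightarrow F$ has mean zero, unit variance and bounded fourth moment;
\item[(A3)] $F_n(J)\le C(|J|+\eta_n)$ for every interval $J$.
\end{enumerate}
\end{definition}

Consider the stationary process with parameters $(\bphi,F)$, and let $G$ be its marginal distribution function. Put
\begin{gather*}
Y_t=(1,X_{t-1},\dots,X_{t-K})^\intercal,\qquad M(r)=E[Y_tY_t^\intercal I(X_{t-d}\le r)],\\
\cR=\{\pi_1\le G\le\pi_2\},\qquad \cR^+=\{\pi_1/2\le G\le(1+\pi_2)/2\}.
\end{gather*}
Let $\cH_p\subset L^2$ be the span of $1,X_{t-1},\dots,X_{t-p}$, and let $b_0,\dots,b_K$ be the Gram--Schmidt orthonormalisation of $Y_t$. By the symmetry of autocovariances, whenever $k$ exceeds the true order,
\begin{equation}\label{eq:back}
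b_k=X_{t-k}-\sum_{i<k}\phi_iX_{t-k+i}.
\end{equation}

For $r\in\cR^+$, project $(1,X_{t-1},\dots,X_{t-p})^\intercal I(X_{t-d}\le r)$ off $\cH_p$. The resulting covariance matrix is nonsingular, since $(X_{t-1},\dots,X_{t-p})$ has a density and both regimes have positive probability. Premultiply by its inverse square root and call the result $v_p(r)$. The key quantities are
\begin{equation}\label{eq:lambda}
\lambda_{p,k}(r)=E[v_p(r)b_k],\qquad k>p.
\end{equation}
Let $\mathbb W$ be the centred Gaussian process on $L^2$ whose covariance is the inner product, and set
\begin{gather*}
W(r)=\mathbb W(Y_tI(X_{t-d}\le r)),\qquad N_k=\mathbb W(b_k),\\
\xi_p(r)=\mathbb W(v_p(r)),\qquad T_p=\sup_{r\in\cR}\|\xi_p(r)\|^2 .
\end{gather*}
The process $W$ has independent increments and a continuous version. The $N_k$ are iid standard normal, and
\begin{equation}\label{eq:U}
\xi_p=U_p+\sum_{k>p}\lambda_{p,k}N_k,\qquad U_p\text{ independent of }(N_0,\dots,N_K).
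\end{equation}

The variable $T_p^{1/2}$ is the norm of a nonzero centred Gaussian element of a separable Banach space. Its distribution function vanishes at zero and is positive, log-concave and below one on $(0,\infty)$. It is therefore continuous and strictly increasing there. Let $t_p$ be the $(1-\alpha)$-quantile of $T_p$.

A superscript $(n)$ marks a population quantity computed under the stationary law with parameters $(\bphi_n,F_n)$. The sample quantities are
\[
M_n(r)=\frac1n\sum_{t=1}^nY_tY_t^\intercal I(X_{t-d}\le r),\qquad
W_n(r)=\frac1{\sqrt n}\sum_{t=1}^n\eps_tY_tI(X_{t-d}\le r).
\]

\begin{proposition}\label{prop:FCLT}
For an admissible array and any integer $L\ge1$, the following hold on $r\in[-L,L]\cup\{\infty\}$.
\begin{enumerate}
\item $\sup_r\|M_n(r)-M^{(n)}(r)\|=O_p(n^{-1/7})$ and $\sup_r\|M^{(n)}(r)-M(r)\|\to0$.
\item $W_n\Rightarrow W$.
\end{enumerate}
\end{proposition}

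By passing to a subsequence, we may assume that each $\sqrt{n/c_n}\,\phi_{n,k}$ converges in $[-\infty,\infty]$. We then call the array \emph{regular}. Let $m$ be the largest $k>d$ with an infinite limit, and put $m=d$ if there is none. For $z=(z_k)_{m<k\le K}$, let $p_n(z)$ be the smallest maximiser of
\[
\sum_{m<k\le p}(z_k^2-c_n),\qquad m\le p\le K.
\]
Finally, define the drifts $h_{n,k}=\sqrt n\,E^{(n)}[X_tb_k^{(n)}]$ for $k>m$.

\begin{proposition}\label{prop:exp}
For a regular admissible array, $h_{n,k}=O(\sqrt{c_n})$, and $h_n$ converges if $c_n\equiv2$. There are random vectors $N_n$ and processes $\xi_{n,p}$ on $\cR^+$, converging jointly to $(N_k)_{k>m}$ and $\xi_p$, such that:
\begin{enumerate}
\item $P\{\hat p=p_n(h_n+N_n)\}\to1$;
\item for $m\le p\le K$,
\[
T_n(p)^{1/2}=\sup_{r\in\cR_n}\Big\|\xi_{n,p}(r)+\sum_{k>p}\lambda^{(n)}_{p,k}(r)h_{n,k}\Big\|+o_p(1).
\]
\end{enumerate}
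Moreover, $\lambda^{(n)}_{p,k}\to\lambda_{p,k}$ uniformly on $\cR^+$.
\end{proposition}

Both $\xi_p(r)$ and $\lambda_{p,k}(r)$ are continuous functions of $G(r)$, and $G_n\to G$ uniformly in probability. Hence, when we pass to the limit in part~2, the supremum over $\cR_n$ becomes a supremum over $\cR$.

\begin{proposition}\label{prop:boot}
Let the data be stationary with innovation law $F$, and let $\bphi_n\to\bphi\in\mathcal S_K$ define a regular array. Then $\hat t_n(p)\to t_p$ in probability for $m\le p\le K$.
\end{proposition}

Thus the bootstrap reproduces $\xi_p$ but misses the drift $\sum_{k>p}\lambda^{(n)}_{p,k}h_{n,k}$. The next result reduces a growing maximal order to a fixed one.

\begin{proposition}\label{prop:tight}
If $K_n\to\infty$ and $\Theta\subset\mathcal S_k$ is compact, then
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\bphi\in\Theta}P_{\bphi}(\hat p>K)=0 .
\]
\end{proposition}

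On the event $\{\hat p\le K\}$, the tests with maximal orders $K_n$ and $K$ coincide.

\section{The size of the test}\label{sec:size}

\subsection{When selection is harmless}

\begin{theorem}\label{thm:valid}
Let Assumptions~\ref{ass:F} and~\ref{ass:IC} hold. Take $k=K$ if $K_n\equiv K$, and any $k$ if $K_n\to\infty$.
\begin{enumerate}
\item For every $F$ and every fixed $\bphi\in\mathcal S_k$, $\limsup_n\rho_n(\bphi)\le\alpha$.
\item If $F$ is Gaussian, then $\sup_{\bphi\in\Theta}|\rho_n(\bphi)-\alpha|\to0$ for every compact $\Theta\subset\mathcal S_k$. In particular, $\Sz(F)=\alpha$.
\end{enumerate}
\end{theorem}

Part~1 rests on the Gaussian correlation inequality, which \citet{HMC19} and \citet{CD24} applied to inference after a pre-test. Part~2 supports the Gaussian simulations of \citet{GGR22}.

\subsection{When selection is harmful}

Let $A(z)=1-\sum_{i=1}^qa_iz^i$ be stable of degree $q\ge1$. Let $\{X_t\}$ be the corresponding stationary process with innovation law $F$. For $j\ge q$, put
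\begin{equation}\label{eq:kappa}
\kappa(A,j,r)=E\Big[\Big(X_{-j}-\sum_{i=1}^qa_iX_{-j+i}\Big)I(X_0\le r)\Big].
\end{equation}
We call $r$ \emph{central} if $\pi_1<P(X_0\le r)<\pi_2$.

\begin{proposition}\label{prop:char}
If $F$ satisfies Assumption~\ref{ass:F} and is not Gaussian, then $\kappa(A,j,r)\neq0$ for some stable $A$ of degree $q\ge1$, some $j>q$ and some central $r$.
\end{proposition}

With such $A$ and $j$, a period $s$, and $k=d+js$, our counterexample is the linear autoregression
\begin{equation}\label{eq:example}
X_t=\sum_{i=1}^qa_iX_{t-is}+\frac{\tau}{\sqrt n}\Big(X_{t-k}-\sum_{i=1}^qa_iX_{t-k+is}\Big)+\eps_t .
\end{equation}
Since $j>q$, AIC must pay for more than $s$ further lags to get from lag $qs$ to lag $k$. It therefore tends to omit the last term even when $\tau^2=s/4$. The omission adds a noncentrality proportional to $s$ to the statistic, whereas the critical value exceeds the number of tested parameters by only $o(s)$. This leads to the main result.

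\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:F} and~\ref{ass:IC} hold, and let $F$ be non-Gaussian. There are constants $\gamma>0$ and $K_0$, depending only on $F,d,\alpha,\pi_1,\pi_2$, with the following properties.
\begin{enumerate}
\item If $K_n\equiv K\ge K_0$ and $c_n\to\infty$, then $\Sz(F)=1$.
\item If $K_n\equiv K\ge K_0$ and $c_n\equiv2$, then
\[
(1-\alpha)\,0.3^{K-d}\ \le\ 1-\Sz(F)\ \le\ e^{-\gamma K}.
\]
\item If $K_n\to\infty$, then $\Sz(F)=1$ for both kinds of penalty.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:resel}
Selecting the order again in each bootstrap sample does not repair the test. Part~1, and the bound $\Sz(F)\ge1-e^{-\gamma K}$ of part~2, remain true for that version. We prove this in Section~\ref{sec:proof}.
\end{remark}

\begin{remark}
The test that always uses a fixed maximal order $p=K$ has asymptotic size $\alpha$ on $\mathcal S_K$ for every $F$. This follows from Propositions~\ref{prop:exp} and~\ref{prop:boot}, because the drift is then an empty sum. The failure is thus due to selection. Theorem~\ref{thm:main} is a worst-case asymptotic statement: $\gamma$ may be small, and we make no numerical claim about the distortion of AIC for small $K$.
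\end{remark}

\section{An example with two candidate orders}\label{sec:ex}

With a diverging penalty and a familiar non-Gaussian law, the smallest selection problem already gives size one.

\begin{corollary}\label{cor:two}
Let Assumptions~\ref{ass:F} and~\ref{ass:IC} hold, with $\sigma=1$ and $c_n\to\infty$. Suppose that, on some open interval where $\pi_1<F<\pi_2$, the density $f$ is continuous and is not a constant multiple of $e^{-x^2/2}$. Then $\Sz(F)=1$ for every fixed $K\ge d+1$.
\end{corollary}

This covers the uniform, Laplace, logistic and centred exponential laws, and Student's law with more than four degrees of freedom. Take $d=1$, $K=2$ and BIC. The proof shows that, for every sufficiently small $a\ne0$, the linear process
\[
X_t=aX_{t-1}+\frac{(\log n)^{1/4}}{\sqrt n}(X_{t-2}-aX_{t-1})+\eps_t
\]
is declared nonlinear with probability tending to one.

\section{Proofs}\label{sec:proof}

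The published results (R1)--(R4) used below are stated in the Appendix.

\subsubsection*{Proof of Proposition~\ref{prop:FCLT}}

By (A1), the moving average coefficients and the effect of the initial values decay geometrically, uniformly for large $n$. Hence $E\|Y_t\|^4$ and $E\|\eps_tY_t\|^4$ are bounded.

Cover $[-L,L]$ with intervals of length $\eta_n$ and apply (A3) and Lemma~\ref{lem:count}. With probability tending to one,
\begin{equation}\label{eq:count}
\#\{t\le n:X_{t-d}\in J\}\le Cn(|J|+\eta_n)\quad\text{for all intervals }J\subset[-L,L].
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:mod}
\sup_{J\subset[-L,L]}\frac{1}{n(|J|+\eta_n)^{1/2}}\sum_{t=1}^n(1+\eps_t^2)\|Y_t\|^2I(X_{t-d}\in J)=O_p(1).
\end{equation}
Likewise, (A3) gives
\begin{equation}\label{eq:mod2}
\|M^{(n)}(r)-M^{(n)}(r')\|\le C(|r-r'|+\eta_n)^{1/2}.
\end{equation}

\textbf{PART 1.} Let $\ell=\lceil\log^2n\rceil$. For $t>\ell$, let $Y_t^\circ$ be the moving average expansion of $Y_t$ truncated to $\eps_{t-1},\dots,\eps_{t-\ell}$. Its $L^4$ distance from $Y_t$ is $O(n^{-2})$. The two corresponding indicators differ only if $|X_{t-d}-r|\le1/n$ or $|X_{t-d}-X^\circ_{t-d}|>1/n$, which has probability $O(\eta_n)$. Truncation therefore changes each summand of $M_n(r)$ by $O(\eta_n^{1/2})$ in $L^1$. The same holds for the stationary version of the process.

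The truncated summands are stationary and $\ell$-dependent, with bounded variance. Thus
\[
\sup_rE\|M_n(r)-M^{(n)}(r)\|\le C\big(\ell/n+\eta_n^{1/2}+(\ell/n)^{1/2}\big)\le Cn^{-1/2}\log n .
\]
Sum this over a grid of mesh $n^{-1/3}$, and use (\ref{eq:mod}) and (\ref{eq:mod2}) between grid points. The resulting uniform error is $O_p(n^{-1/6}\log n)$, which is $O_p(n^{-1/7})$.

The stationary law of $Y_t$ under $(\bphi_n,F_n)$ converges weakly, with bounded fourth moments, and $G$ is continuous. So $M^{(n)}(r)\to M(r)$ for each $r$, and (\ref{eq:mod2}) makes the convergence uniform.

\textbf{PART 2.} Each $W_n(r)$ is a sum of martingale differences. The predictable covariance of $W_n(r)$ and $W_n(r')$ is $M_n(r\wedge r')$, and $n^{-2}\sum_tE\|\eps_tY_t\|^4\to0$. The martingale central limit theorem gives convergence of the finite-dimensional distributions.

For equicontinuity, choose $i_n$ with $\eta_n\le2^{-i_n}<2\eta_n$. Consider one coordinate of the increment of $W_n$ over a dyadic interval of length $2^{-i}$, $i\le i_n$. By (\ref{eq:mod}), its total and predictable quadratic variations add up to at most $\Lambda2^{-i/2}$. This holds for all such intervals at once, on an event whose probability is asymptotically close to one when $\Lambda$ is large.

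By (R1), the probability that this event occurs and that some increment at a level $i\in[i_0,i_n]$ exceeds $2^{-i/5}$ is at most
\[
C\sum_{i\ge i_0}2^i\exp\{-2^{i/10}/(2\Lambda)\}.
\]
This tends to zero as $i_0\to\infty$. By (\ref{eq:count}), the oscillation within the intervals of level $i_n$ is at most
\[
Cn^{-1/2}(\log n)^2\max_t\|\eps_tY_t\|=O_p(n^{-1/4}\log^2n).
\]
Outside the exceptional events, dyadic chaining bounds the modulus of continuity at scale $2^{-i_0}$ by $C\sum_{i\ge i_0}2^{-i/5}+o_p(1)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:exp}}

Write the design matrix with rows $Y_t^\intercal$ as $\sqrt n\,(e_0,\dots,e_K)\Gamma_n$. Here the $e_k\in\mathbb R^n$ are orthonormal and $\Gamma_n$ is the upper triangular Cholesky factor of $M_n(\infty)$. The response vector is $\beps+\sum_k\hat h_{n,k}e_k$, where
\[
\hat h_{n,k}=\sqrt n\sum_{l\ge k}(\Gamma_n)_{kl}\,\phi_{n,l},\qquad\phi_{n,0}=0 .
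\]
The drift $h_{n,k}$ is the same expression with the Cholesky factor $\Gamma^{(n)}$ of $M^{(n)}(\infty)$. Since $\Gamma^{(n)}$ converges, this proves the assertions on $h_n$.

Let $Q_p(r)$ be the $n\times(p+1)$ sample analogue of $v_p(r)$, scaled to have orthonormal columns, and put $\xi_{n,p}(r)=Q_p(r)^\intercal\beps$. Orthogonal projection gives
\begin{align}
\RSS_{k-1}-\RSS_k&=(\hat h_{n,k}+e_k^\intercal\beps)^2,\label{eq:id1}\\
\RSS_p-\RSS_p(r)&=\Big\|\xi_{n,p}(r)+\sum_{k>p}Q_p(r)^\intercal e_k\,\hat h_{n,k}\Big\|^2.\label{eq:id2}
\end{align}

The quantities $\Gamma_n$ and $Q_p(r)^\intercal e_k$ are smooth functions of $(M_n(r),M_n(\infty))$ near the compact set of limiting values with $r\in\cR^+$. By Proposition~\ref{prop:FCLT}, they are uniformly within $O_p(n^{-1/7})$ of $\Gamma^{(n)}$ and $\lambda^{(n)}_{p,k}(r)$, and these converge uniformly. In particular,
\begin{equation}\label{eq:hh}
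\hat h_{n,k}-h_{n,k}=O_p(n^{-1/7}\sqrt{c_n})=o_p(1),\qquad k>m.
\end{equation}
The variables $e_k^\intercal\beps$ and $\xi_{n,p}(r)$ are linear in $(W_n(r),W_n(\infty))$, with coefficients of the same smooth kind. They therefore converge jointly to $N_k$ and $\xi_p$.

We have $\RSS_K=\|\beps\|^2-O_p(1)$, so (\ref{eq:id1}) gives $\RSS_p=n+O_p(\sqrt n)$ for $p\ge m$. Together with (\ref{eq:id2}) and (\ref{eq:hh}), this proves part~2.

For $k>m$, define $N_{n,k}$ by
\[
h_{n,k}+N_{n,k}=\operatorname{sign}(\hat h_{n,k}+e_k^\intercal\beps)\,\{n\log(\RSS_{k-1}/\RSS_k)\}^{1/2}.
\]
The right side equals $(\hat h_{n,k}+e_k^\intercal\beps)(1+O_p(n^{-1/2}))$, so $N_{n,k}=e_k^\intercal\beps+o_p(1)$. By construction, $\hat p=p_n(h_n+N_n)$ whenever $\hat p\ge m$.

If $m=d$ this always holds. If $m>d$, then $|\hat h_{n,m}|/\sqrt{c_n}\to\infty$ in probability, and hence $c_n^{-1}n\log(\RSS_{m-1}/\RSS_m)\to\infty$ in probability. So order $m$ beats every smaller order with probability tending to one. \qed

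\subsubsection*{Proof of Proposition~\ref{prop:boot}}

The AR$(p)$ residuals are $\tilde\eps_t=\eps_t-\theta_n^\intercal Y_t$, where $\theta_n$ is the estimation error of the fitted coefficients padded with zeros. The coefficients beyond lag $p\ge m$ tend to zero, so Proposition~\ref{prop:FCLT} gives $\theta_n=o_p(1)$. Therefore $n^{-1}\sum_t(\tilde\eps_t-\eps_t)^4=o_p(1)$. The empirical law of the residuals converges in probability to $F$, and so do its second and fourth moments.

We next verify (A3). With probability tending to one, $\|\theta_n\|\le1$ and $|\eps_t|+\|Y_t\|\le n$ for all $t\le n$. For a deterministic $\theta$, the variable $\eps_t-\theta^\intercal Y_t$ has conditional density at most $\|f\|_\infty$ given the past.

Apply Lemma~\ref{lem:count} to each $\theta$ in an $n^{-2}$-net of the unit ball and each interval in a covering of $[-2n,2n]$ by intervals of length $\eta_n$. There are polynomially many such pairs. Replacing $\theta_n$ by the nearest point of the net moves each residual by at most $1/n$. Hence, with probability tending to one, every interval of length $\eta_n$ contains at most $C\log^2n$ residuals. This implies (A3).

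A change of location and scale, which tends to the identity, gives the bootstrap model zero intercept and unit innovation variance. Its initial values are $O_p(1)$. So for each $\delta>0$ there are deterministic sets $\mathcal D_n$ of models with two properties:
\begin{itemize}
\item for large $n$, the bootstrap model lies in $\mathcal D_n$ with probability at least $1-\delta$;
\item every sequence chosen from the $\mathcal D_n$ is admissible with limit $(\bphi,F)$ and has zero coefficients beyond lag $p$.
\end{itemize}
For such a sequence, $h_{n,k}=0$ when $k>p$. Proposition~\ref{prop:exp}, applied along regular subsequences, shows that its statistic of order $p$ converges in law to $T_p$. The quantiles converge to $t_p$, uniformly over $\mathcal D_n$ because the sequence was arbitrary. \qed

\subsubsection*{Proof of Proposition~\ref{prop:tight}}

We may assume $k\ge d$. All bounds below are uniform over $\Theta$.

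Now let $Y_t$ have $K_n+1$ coordinates. The eigenvalues of $E[Y_tY_t^\intercal]$ are bounded away from zero, as is the spectral density. Each entry of $M_n(\infty)$ has variance $O(1/n)$, by the usual formula for sample autocovariances of a linear process. Therefore
\[
\|M_n(\infty)-E[Y_tY_t^\intercal]\|=O_p(K_n/\sqrt n)=o_p(1).
\]
Let $\Pi_p$ be the projection onto the first $p+1$ columns of the design, and let $b_{i,t}$ be $b_i$ at time $t$. Simultaneously for $p\le K_n$,
\begin{equation}\label{eq:proj}
\|\Pi_p\beps\|^2\le(1+o_p(1))\sum_{i=0}^p\zeta_i^2,\qquad \zeta_i=n^{-1/2}\sum_{t=1}^n\eps_tb_{i,t}.
\end{equation}

The $\zeta_i$ are centred and orthonormal. For $i\ge1$ we have $b_{i,t}=\sum_{l\ge1}w_{il}\eps_{t-l}$ with $\sum_l|w_{il}|\le C$. This follows from (\ref{eq:back}) if $i>k$, and from compactness otherwise.

Fix four positive lags $l_1,\dots,l_4$. The joint cumulant of the products $\eps_{t_u}\eps_{t_u-l_u}$ vanishes unless the four pairs of indices are connected through shared indices. This leaves $O(n)$ choices of $(t_1,\dots,t_4)$. Each remaining cumulant is bounded, since no index occurs more than four times. So the fourth cumulants of the $\zeta_i$, $i\ge1$, are $O(1/n)$, and
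\[
\operatorname{Var}\Big(\sum_{i=1}^p\zeta_i^2\Big)\le2p+Cp^2/n\le Cp,\qquad p\le n.
\]
Apply Chebyshev's inequality at the points $p=\lceil1.1^u\rceil$ and use monotonicity between them. With probability at least $1-C/K$, we get $\sum_{i=0}^p\zeta_i^2\le1.5p$ for all $K<p\le K_n$.

By (\ref{eq:proj}), $\RSS_{K_n}=n(1+o_p(1))$. If $\hat p=p>K\ge8k$ and $c_n\ge2$, then
\[
1.75p\le c_n(p-k)\le n\log\frac{\RSS_k}{\RSS_p}\le\frac{n\|\Pi_p\beps\|^2}{\RSS_{K_n}}\le(1+o_p(1))\sum_{i=0}^p\zeta_i^2 .
\]
Hence $\limsup_n\sup_\Theta P(\hat p>K)\le C/K$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:valid}}

By Proposition~\ref{prop:tight}, it suffices to treat fixed $K$.

We first record the limit under AIC. For a regular sequence, let $h=\lim h_n$ and $Z=h+N$, and write $p(\cdot)$ for $p_n(\cdot)$. Propositions~\ref{prop:exp} and~\ref{prop:boot}, with (\ref{eq:U}), give
\begin{equation}\label{eq:limit}
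1-\rho_n(\bphi_n)\to\sum_{p=m}^KP(B_p\cap D_p\cap E_p),
\end{equation}
where
\begin{align*}
B_p&=\Big\{\sum_{l<k\le p}(Z_k^2-2)>0\text{ for all }m\le l<p\Big\},\\
D_p&=\Big\{\sum_{p<k\le l}(Z_k^2-2)\le0\text{ for all }p<l\le K\Big\},\\
E_p&=\Big\{\sup_{r\in\cR}\Big\|U_p(r)+\sum_{k>p}\lambda_{p,k}(r)Z_k\Big\|^2\le t_p\Big\}.
\end{align*}
Here $B_p\cap D_p=\{p(Z)=p\}$. Equality in any of these inequalities has probability zero when $h=0$. The same is true for every $h$, since the laws of $Z$ are equivalent, and this justifies the passage to the limit. Note that $B_p$ is independent of $D_p\cap E_p$.

\textbf{PART 1.} At a fixed parameter, $h_n=0$. If $c_n\to\infty$, then $P(\hat p=m)\to1$ and $\rho_n\to\alpha$.

If $c_n\equiv2$, then $D_p$ and $E_p$ are symmetric convex events for the centred Gaussian pair $(U_p,N)$. Apply (R3) on finite grids of thresholds and pass to the limit. This gives $P(D_p\cap E_p)\ge(1-\alpha)P(D_p)$. So the limit in (\ref{eq:limit}) is at least $(1-\alpha)\sum_pP(B_p\cap D_p)=1-\alpha$.

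\textbf{PART 2.} It suffices to show that $\rho_n(\bphi_n)\to\alpha$ along every convergent regular sequence. By Gaussianity, $b_k^{(n)}$ is independent of $X_{t-1},\dots,X_{t-k+1}$. For $d\le p<k$, the vector $v^{(n)}_p(r)$ is a function of these variables. Hence $\lambda^{(n)}_{p,k}=\lambda_{p,k}=0$, and $\xi_p$ is independent of $N$.

Let $\Omega_{n,p}=\{T_n(p)>\hat t_n(p)\}$ for $p\ge m$. By Propositions~\ref{prop:exp} and~\ref{prop:boot}, $P(\Omega_{n,p})\to\alpha$, and the conditional law of $N_n$ given $\Omega_{n,p}$ converges to the standard normal law.

The sets $\Delta_{n,p}=\{x:p_n(h_n+x)=p\}$ partition $\mathbb R^{K-m}$. Each is a Boolean combination of at most $K$ convex sets of the form
\[
\Big\{x:\sum_{l<k\le l'}(h_{n,k}+x_k)^2\le c_n(l'-l)\Big\}.
\]
By (R2) and inclusion--exclusion,
\begin{align*}
\rho_n(\bphi_n)&=\sum_pP(\{N_n\in\Delta_{n,p}\}\cap\Omega_{n,p})+o(1)\\
&=\alpha\sum_pP(N\in\Delta_{n,p})+o(1)=\alpha+o(1).
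\end{align*}
\qed

\subsubsection*{Proof of Proposition~\ref{prop:char}}

Suppose that $\kappa(A,j,r)=0$ for all stable $A$, all $j>q$ and all central $r$. We show that $F$ is Gaussian. The idea is to produce an independent Gaussian summand from the innovations themselves, so that analytic continuation removes the restriction on $r$.

\textit{A recurrence.} Fix $A$ and a central $r$. Put
\[
x_j=E[X_{-j}I(X_0\le r)],\qquad u_j=E[\eps_{-j}I(X_0\le r)].
\]
By hypothesis, $x_j=\sum_ia_ix_{j-i}$ for $j>q$. Since $u_j=x_j-\sum_ia_ix_{j+i}$ is a combination of forward shifts of $x_j$, we also have
\begin{equation}\label{eq:rec}
u_j=\sum_{i=1}^qa_iu_{j-i},\qquad j>q .
\end{equation}

\textit{Separation of time scales.} Let $B$ be stable of degree $\ell$, with $1/B(z)=1+\sum_{l\ge1}\beta_lz^l$, and take $A(z)=(1-z^s/2)B(z)$. By (\ref{eq:rec}), the sequence $y_j=u_j-u_{j-s}/2$ satisfies the homogeneous recurrence with polynomial $B$ for $j>s+\ell$. Also $|y_j|\le3/2$. Since $B$ is stable, it follows that
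\begin{equation}\label{eq:y}
u_{2s}-u_s/2=y_{2s}\to0\qquad(s\to\infty).
\end{equation}

We have $X_0=\sum_{i\ge0}2^{-i}(\eps_{-is}+\sum_{l\ge1}\beta_l\eps_{-is-l})$. Dropping the terms with $l\ge s$ changes $X_0$ by $o(1)$ in $L^2$ and makes the blocks independent. Thus $(X_0,\eps_{-s},\eps_{-2s})\Rightarrow(V+R_B,\omega_1,\omega_2)$, where
\[
V=\sum_{i\ge0}2^{-i}\omega_i,\qquad R_B=\sum_{i\ge0}\sum_{l\ge1}2^{-i}\beta_l\omega_{i,l},
\]
and all the $\omega$'s are independent with law $F$.

The law of $V$ is continuous, and the weights $\eps_{-s},\eps_{-2s}$ are uniformly integrable. If $\pi_1<P(V+R_B\le r)<\pi_2$, then $r$ is central for all large $s$, and (\ref{eq:y}) yields
\begin{equation}\label{eq:VB}
E[(\omega_2-\omega_1/2)I(V+R_B\le r)]=0 .
\end{equation}

\textit{A Gaussian summand.} For $0<\varrho<1$, let
\[
g_\varrho(z)=1+\frac{\sqrt{1-\varrho^2}\,z}{1-\varrho z}=\frac{1-(\varrho-\sqrt{1-\varrho^2})z}{1-\varrho z}.
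\]
This function is analytic and zero-free on a neighbourhood of the closed unit disc. So the Taylor polynomials of $1/g_\varrho$ are eventually stable, and their reciprocals converge to $g_\varrho$ uniformly on the disc. Their coefficient sequences therefore converge in $\ell^2$.

Letting $\varrho\uparrow1$, we obtain stable polynomials $B$ along which $\sum_{l\ge1}\beta_l^2\to1$ and $\max_{l\ge1}|\beta_l|\to0$. By Lyapunov's theorem, $R_B\Rightarrow N(0,4/3)$. With $\Phi$ the standard normal distribution function, (\ref{eq:VB}) gives
\[
E\big[(\omega_2-\omega_1/2)\,\Phi\big(\sqrt{3/4}\,(r-V)\big)\big]=0
\]
for all $r$ in a nonempty open interval.

\textit{Conclusion.} The left side is real analytic in $r$, so it vanishes everywhere. Differentiating and taking Fourier transforms, we get $E[(\omega_2-\omega_1/2)e^{\mathrm iuV}]=0$ for all $u$.

Let $\psi$ be the logarithmic derivative of the characteristic function of $F$, defined near zero. Dividing by $E[e^{\mathrm iuV}]$ gives $\psi(u/4)=\psi(u/2)/2$ for small $u$. Therefore
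\[
\psi(u)=\lim_{i\to\infty}2^i\psi(2^{-i}u)=\psi'(0)u=-u .
\]
So the characteristic function equals $e^{-u^2/2}$ near zero. Then $F$ has all the moments of the standard normal law, and these determine it. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Take $A$, $j$ and $r_0$ from Proposition~\ref{prop:char}, and put $\kappa=|\kappa(A,j,r_0)|\in(0,1]$. Let $K\ge k=d+js$. Let $\bphi_n$ be given by (\ref{eq:example}), with $\tau=\tau_n$ chosen below so that $\tau_n/\sqrt{c_n}$ has a finite limit. The limit $\bphi$ has the stable polynomial $A(z^s)$. Hence the $\bphi_n$ eventually lie in a compact subset of $\mathcal S_k$, and the array is regular with $m=\max(d,qs)<k$.

Under $\bphi$, the expression multiplying $\tau/\sqrt n$ in (\ref{eq:example}) is $b_k$, by (\ref{eq:back}). The first sum in (\ref{eq:example}) belongs to $\cH_m$. Consequently,
\begin{equation}\label{eq:drift}
h_{n,l}=\tau_n\{I(l=k)+o(1)\},\qquad l>m .
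\end{equation}

The limit process consists of $s$ interlaced independent copies of the process with polynomial $A$. So $\pi_1<G(r_0)<\pi_2$ and $|E[b_kI(X_{t-d}\le r_0)]|=\kappa$ for every $s$. For $p<k$, the variable $b_k$ is orthogonal to $\cH_p$. The indicator, once projected off $\cH_p$, lies in the span of $v_p(r_0)$ and has norm at most one. Hence
\begin{equation}\label{eq:lamlow}
\|\lambda_{p,k}(r_0)\|\ge\kappa,\qquad m\le p<k .
\end{equation}

\textbf{PART 1.} Take $s=1$ and $\tau_n=c_n^{1/4}$. By (\ref{eq:drift}), $\|h_n+N_n\|^2=o_p(c_n)$, so $P(\hat p=m)\to1$. By Proposition~\ref{prop:exp} and (\ref{eq:lamlow}),
\[
T_n(m)^{1/2}\ge\tau_n(\kappa-o_p(1)),
\]
which diverges, while $\hat t_n(m)\to t_m$ in probability. Thus $\rho_n(\bphi_n)\to1$ whenever $K\ge d+j$. This argument uses only $j\ge q$.

\textbf{PART 2.} \textit{Lower bound on the size.} Take $s\ge d$, so that $m=qs$ and $k-m>s$. Put
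\[
\tau^2=s/4,\qquad \nu=\kappa^2s/4,\qquad \delta=\kappa^2/(40j).
\]
We bound the limit in (\ref{eq:limit}) from above.

First consider the selected order. The sum $\sum_{m<i\le m+l}Z_i^2$ is chi-squared with $l$ degrees of freedom. Its noncentrality is zero if $l<k-m$, and is $s/4\le l/4$ otherwise. Chernoff's bound with exponent $1/8$ gives
\[
P\Big(\sum_{m<i\le m+l}Z_i^2\ge2l\Big)\le e^{-l/4}(4/3)^{l/2}e^{l/24}\le e^{-l/16}.
\]
Summing over $l>\delta s$, we obtain
\begin{equation}\label{eq:over}
P\{p(Z)>m+\delta s\}\le17e^{-\delta s/16}.
\end{equation}

Next let $m\le p\le m+\delta s$. Then $p<k$ and $D:=p+1\le2js$. By Lemma~\ref{lem:crit}, for all $s$ beyond some $s_0$ that does not depend on $K$,
\begin{equation}\label{eq:cv}
t_p\le(1+\delta)D\le D+\nu/2 .
\end{equation}
At the single threshold $r_0$, the limiting statistic is $\|\xi_p(r_0)+\tau\lambda_{p,k}(r_0)\|^2$. By (\ref{eq:lamlow}), it is stochastically at least $\chi^2_D(\nu)$. For $\theta\ge0$,
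\[
\log E\exp\{-\theta(\chi^2_D(\nu)-D-\nu)\}\le\theta^2(D+2\nu).
\]
Since $D+2\nu\le3js$, it follows that
\[
P(E_p)\le P\{\chi_D^2(\nu)\le D+\nu/2\}\le\exp\Big\{-\frac{\nu^2}{16(D+2\nu)}\Big\}\le\exp\Big\{-\frac{\kappa^4s}{768j}\Big\}.
\]

Combining this with (\ref{eq:over}), for $s\ge s_0$ and every $K\ge d+js$,
\begin{equation}\label{eq:final}
\lim_n\{1-\rho_n(\bphi_n)\}\le17e^{-\delta s/16}+(\delta s+1)e^{-\kappa^4s/(768j)} .
\end{equation}
The choice $s=\lfloor(K-d)/j\rfloor$ gives $1-\Sz(F)\le e^{-\gamma K}$ for large $K$.

\textit{Upper bound on the size.} Consider any convergent regular sequence, with limiting drift $h$. Choose $p\in[m,K]$ to maximise $\sum_{m<l\le p}(h_l^2-2)$.

With probability $2^{-(p-m)}$, each $N_l$ with $m<l\le p$ has the sign of $h_l$, where zero counts as positive. On that event $Z_l^2>h_l^2$ for these $l$, so $B_p$ occurs. Thus $P(B_p)\ge2^{-(p-m)}$.

Maximality of $p$ also gives $\sum_{l>p}h_l^2\le2(K-p)$. Let
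\[
H=E_p\cap\{Z_l^2\le2\text{ for all }l>p\}\subset D_p\cap E_p .
\]
This event is symmetric in $(U_p,(Z_l)_{l>p})$. Write $P_0$ and $E_0$ for the case $h=0$. The Gaussian likelihood ratio and symmetry give
\[
P(H)=e^{-\sum_{l>p}h_l^2/2}\,E_0\Big[I(H)\cosh\Big(\sum_{l>p}h_lZ_l\Big)\Big]\ge e^{-(K-p)}P_0(H).
\]
Since $P(N_l^2\le2)>0.84$, (R3) gives $P_0(H)\ge(1-\alpha)\,0.84^{K-p}$. As $0.84/e>0.3$, the $p$th term of (\ref{eq:limit}) is at least
\[
(1-\alpha)\,2^{-(p-m)}\,0.3^{K-p}\ge(1-\alpha)\,0.3^{K-d}.
\]

\textbf{PART 3.} For fixed $s$, neither the sequence (\ref{eq:example}) nor the bound (\ref{eq:final}) depends on $K$. By Proposition~\ref{prop:tight}, the conclusion $\rho_n(\bphi_n)\to1$ of Part~1 carries over to $K_n\to\infty$. So does (\ref{eq:final}), with an upper limit on the left. Letting $s\to\infty$ gives $\Sz(F)=1$ for AIC as well. \qed

\subsubsection*{Proof of Remark~\ref{rem:resel}}

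Let $\hat p^*$ be the order selected in the bootstrap sample. By the proof of Proposition~\ref{prop:boot}, we may apply Proposition~\ref{prop:exp} to that sample. In Part~1 above, the bootstrap model has order $m$, and $\hat p^*=m$ with conditional probability tending to one. Nothing changes.

In Part~2, suppose $\hat p=p\in[m,m+\delta s]$, and let $p'=m+\lfloor2\delta s\rfloor$. The bootstrap coefficients converge to $\bphi$ and vanish beyond lag $p$. So $\hat p^*\ge m$ with conditional probability tending to one. As in (\ref{eq:over}), the conditional probability of $\hat p^*>p'$ is asymptotically at most $17e^{-(\delta s-1)/16}$.

Suppose $m\le\hat p^*\le p'$. We have $\RSS^*_{p'}(r)\le\RSS^*_{\hat p^*}(r)$, and $n\log(\RSS^*_{\hat p^*}/\RSS^*_{p'})\le2(p'-m)$ by the definition of AIC. Therefore
\[
T_n^*(\hat p^*)\le(1+o(1))\,T_n^*(p')+2(p'-m).
\]
By Lemma~\ref{lem:crit}, for large $s$ the critical value is, with probability tending to one, at most
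\[
(1+\delta)(p'+1)+4\delta s+1\le D+5\delta js=D+\nu/2 ,
\]
where we used $j\ge2$. This replaces (\ref{eq:cv}), and the rest of the argument is unchanged. \qed

\subsubsection*{Proof of Corollary~\ref{cor:two}}

Take $A(z)=1-az$, $j=1$, and $r$ in the given interval. Then $r$ is central for small $a$. The function $F$ is Lipschitz and differentiable at $r$, and $X_{-1}^2$ is uniformly integrable as $a\to0$. Hence
\[
E[X_{-1}I(X_0\le r)]=E[X_{-1}\{F(r-aX_{-1})-F(r)\}]=-af(r)+o(a),
\]
and so
\[
\kappa(A,1,r)=-a\Big\{f(r)+\int_{-\infty}^rxf(x)\,dx\Big\}+o(a).
\]
If the expression in braces vanished on the whole interval, we would have $f'(r)=-rf(r)$ there, which is excluded. So for some $r$ we have $\kappa(A,1,r)\ne0$ for all small $a\neq0$. Part~1 of the proof of Theorem~\ref{thm:main} now applies with $q=j=1$. \qed

\appendix
\section{Auxiliary Lemmas}

We use four published results.
\begin{enumerate}
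\item[(R1)] \citep[Theorem~2.1]{BT08} A square integrable martingale $S$ with $S_0=0$ satisfies $P(|S_n|\ge x,\ [S]_n+\langle S\rangle_n\le y)\le2e^{-x^2/(2y)}$ for $x,y>0$.
\item[(R2)] \citep[Theorem~4.2]{Rao62} If probability measures on a Euclidean space converge weakly to an absolutely continuous law, then they converge uniformly over Borel convex sets.
\item[(R3)] \citep{Royen14} A centred Gaussian measure $\mu$ on a Euclidean space satisfies $\mu(A\cap B)\ge\mu(A)\mu(B)$ for closed convex sets $A,B$ that are symmetric about the origin.
\item[(R4)] \citep[Theorem~1.2]{RV15} If independent variables $\eps_i$ have densities bounded by $C_0$ and $\sum_iw_i^2=1$, then $\sum_iw_i\eps_i$ has a density bounded by $\sqrt2C_0$. The bound extends to convergent infinite sums by weak limits.
\end{enumerate}

\begin{lemma}\label{lem:count}
Let $H_1,\dots,H_n$ be adapted events, each with conditional probability at most $C_0\eta_n$ given the past. The probability that more than $(2C_0+1)\log^2n$ of them occur is at most $e^{-\log^2n}$.
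\end{lemma}

\begin{proof}
Successive conditioning gives
\[
E\exp\Big\{\sum_tI(H_t)\Big\}\le\{1+(e-1)C_0\eta_n\}^n\le e^{2C_0\log^2n}.
\]
Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:crit}
Under Assumption~\ref{ass:F}, for each $\delta>0$ we have $P\{T_p>(1+\delta)(p+1)\}\to0$ as $p\to\infty$, uniformly over $K\ge p$ and $\bphi\in\mathcal S_K$.
\end{lemma}

\begin{proof}
Put $D=p+1$, restrict $M$ and $W$ to their first $D$ coordinates, and let $\bar M(r)=M(\infty)-M(r)$ and $\bar W(r)=W(\infty)-W(r)$. The space spanned by $\cH_p$ and $v_p(r)$ is the orthogonal sum of $\cH_pI(X_{t-d}\le r)$ and $\cH_pI(X_{t-d}>r)$. Hence
\begin{equation}\label{eq:three}
\|\xi_p(r)\|^2=(W^\intercal M^{-1}W)(r)+(\bar W^\intercal\bar M^{-1}\bar W)(r)-(W^\intercal M^{-1}W)(\infty).
\end{equation}

\textit{A bound on the information.} Write $V\in\cH_p$ as $V=a+vS$, where $v\ge0$ and $S$ is a unit variance linear combination of innovations. By (R4), the density of $S$ is at most $C_0=\sqrt2\|f\|_\infty$. Let $H$ be an event of probability at least $\pi_0=\min(\pi_1,1-\pi_2)$.

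If $v>0$, then $P\{|V|\le v\pi_0/(4C_0)\}\le\pi_0/2$. This and the triangle inequality give, respectively,
\[
E[V^2I(H)]\ge\frac{v^2\pi_0^3}{32C_0^2},\qquad E[V^2I(H)]^{1/2}\ge|a|\sqrt{\pi_0}-v .
\]
Together these imply $E[V^2I(H)]\ge\beta(a^2+v^2)=\beta E[V^2]$, where $\beta>0$ depends only on $\pi_0$ and $C_0$. Thus, on $\cR$, both $M(r)$ and $\bar M(r)$ lie between $\beta M(\infty)$ and $M(\infty)$.

\textit{A partition of the threshold range.} Fix $\epsilon\in(0,1)$. The function $\log\det M(r)$ is continuous and nondecreasing, and it increases by at most $D\log(1/\beta)$ over $\cR$. So $\cR$ splits into $O(D)$ intervals $[r',r'']$ with $\det M(r'')\le(1+\epsilon)\det M(r')$. All eigenvalues of $M(r')^{-1}M(r'')$ are at least one, and therefore $M(r'')\le(1+\epsilon)M(r')$.

On such an interval, the first term of (\ref{eq:three}) is at most $W(r)^\intercal M(r')^{-1}W(r)$. This is a submartingale in $r$, and its terminal value is at most $1+\epsilon$ times a $\chi_D^2(0)$ variable. Apply Doob's inequality to its exponential. The probability that it ever exceeds $(1+\epsilon)^2D$ is at most $e^{-cD}$, where $c=c(\epsilon)>0$.

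The second term of (\ref{eq:three}) is treated in the same way, with $r$ decreasing. The third is $\chi^2_D(0)$, so it is at least $(1-\epsilon)D$ except with probability $e^{-cD}$, after reducing $c$. Outside an event of probability $O(De^{-cD})$,
\[
T_p\le\{2(1+\epsilon)^2-(1-\epsilon)\}D\le(1+7\epsilon)D .
\]
Take $\epsilon\le\delta/7$.
\end{proof}

\end{document}
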